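# What hybrid equilibrium constraints reveal about additive noise

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C33, 90C15, 35E20

**Keywords:** Hybrid equilibrium constraints; Identification; Matrix-tree theorem; Wasserstein distance; Stability

**Abstract.** In a stochastic mathematical program with hybrid equilibrium constraints, the here-and-now constraint involves the wait-and-see equilibrium only through an expectation. We ask which features of the distribution this expectation retains, as a function of the right-hand side, when the noise is additive. For uniform P-functions satisfying a cone condition, the answer is always a family of marginal distributions. For affine constraints, a spanning-tree identity for the linear complementarity problem shows that this family is given by the reachable sets of a digraph. In particular, one scalar expectation determines the whole joint law when the matrix is irreducible. For affine constraints and noise in a cube, we also find the exact Hölder exponent of recovery in the Wasserstein distance. For a maximal recoverable marginal of dimension $r$, it lies between $1/(2r)$ and $1/(r+1)$, and both values occur.

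## 1. Introduction

A mathematical program with equilibrium constraints describes a leader who optimizes in anticipation of an equilibrium among followers; see [1]. When the data are random, a follower may act before they are observed ("here-and-now") or afterwards ("wait-and-see"). Liu, Zhang and Lin [2] allowed both kinds of decision in one model, the stochastic mathematical program with hybrid equilibrium constraints (SMPHEC). Its constraints form a two-stage stochastic complementarity problem. See [3–5] for approximations of such problems and [6] for stability theory. That literature shows that close distributions give close problems. We study the converse.

Consider the following SMPHEC with additive noise:

$$\begin{aligned}\min\quad&\mathbb E[f(x,y,z(\xi),\xi)]\\ \text{s.t.}\quad&x\in X,\\ &0\le y\perp \mathbb E[G_0(x,y)+g(z(\xi))]\ge0,\\ &0\le z(\xi)\perp h(z(\xi))+H_0(x,y)+\xi\ge0\quad\text{a.e.},\end{aligned}\tag{1.1}$$

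where $\xi\in\mathbb R^s$ has a law $P$ with finite first moment. Suppose that $0\le z\perp h(z)+q\ge0$ has a unique solution $Z(q)$ for each $q$, and put

$$F(q):=g(Z(q)),\qquad F_P(q):=\int F(q+\xi)\,P(d\xi).\tag{1.2}$$

The here-and-now constraint becomes $0\le y\perp G_0(x,y)+F_P(H_0(x,y))\ge0$. It depends on $P$ only through the *mean response* $F_P$. We take $g$ to be scalar, since its components can be treated separately.

In the picnic-vendor problem and the test examples of [2], different followers do not interact in the second stage, and only one-dimensional distributions enter the constraints. This suggests a question: *when the followers do interact, which laws have the same mean response?* We prove the following.

- If $h$ is a uniform P-function satisfying a cone condition and $g$ is Lipschitz, then $F_P=F_Q$ on $\mathbb R^s$ exactly when certain marginals of $P$ and $Q$ agree (Theorem 4.1).
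- If $h(z)=Mz$ with a P-matrix $M$ and $g(z)=b^Tz$, these are the marginals on the sets reachable, in the digraph of $M$, from the indices with $b_i\ne0$. No values of the entries cause cancellation. The description extends to nonlinear data under a condition on the derivatives at the origin (Theorems 4.2 and 4.3).
- In the affine case, for laws on a cube, an error $\varepsilon$ in the mean response permits an error of exact order $\varepsilon^{1/\kappa}$ in a maximal such marginal. The exponent $\kappa$ is determined by two explicit polynomials (Theorem 5.1).

The closest results that we know concern particular solution maps. For $s=1$ and affine data, the second derivative of $F_P$ gives the law, as in the option-price formula of Breeden and Litzenberger [7]. Diagonal matrices correspond to simple recourse [8]. In discrete choice, the expected maximum utility determines the law of the utility differences; see [9,10] and the related discussion in [11]. This corresponds to one bidiagonal matrix $M$. Allen and Rehbeck [12] use mean responses in more general optimization models, but they identify utility indices without recovering the law. We know of no earlier answer for a general P-matrix.

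Section 2 gives a motivating example and Section 3 collects the tools. Section 4 treats identification and Section 5 treats stability. Section 6 shows that the bounds on $\kappa$ are attained and that the cone condition cannot be dropped.

## 2. Picnic vendors who share a market

We modify the story of [2] so that $s$ vendors sell at the same spot.

- On Saturday, a company announces a wholesale price $x_j$ for vendor $j$. An outside supplier, who takes the retail price as given, prepares $y$ lunches at cost $y^2/2$.
- On Sunday, the vendors' unit handling costs $\xi\in[0,1]^s$ are revealed. The vendors choose quantities $z_j$ in Cournot competition, and the retail price is $p_0-y-\sum_kz_k$.

The equilibrium conditions are

$$\begin{aligned}&0\le y\perp\mathbb E\Big[2y-p_0+\sum_kz_k(\xi)\Big]\ge0,\\ &0\le z_j(\xi)\perp z_j(\xi)+\sum_kz_k(\xi)+x_j+y-p_0+\xi_j\ge0,\quad j=1,\dots,s.\end{aligned}\tag{2.1}$$

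They have the form (1.1), with $h(z)=(I+\mathbf 1\mathbf 1^T)z$ and $g(z)=\mathbf 1^Tz$.

Let $p_0\ge4$ and $q\in(-2,1)^s$. An active vendor satisfies $z_j+\sum_kz_k=-q_j-\xi_j<2$, so $0\le F_P(q)<2$. Hence

$$y=\tfrac12(p_0-F_P(q))>0,\qquad x=q+(p_0-y)\mathbf 1>0$$

is the unique equilibrium pair with $x+(y-p_0)\mathbf 1=q$. The equilibrium pairs $(x,y)$ therefore determine $F_P$ on $(-2,1)^s$.

Theorem 5.1 will show that they determine $P$. The single Saturday quantity, observed as the wholesale prices vary, reveals the full joint distribution of the $s$ Sunday costs.

## 3. Preliminaries

Write $[s]=\{1,\dots,s\}$. For $S\subseteq[s]$, let $\mathbf 1_S$ be its indicator vector, let $\partial_S=\prod_{j\in S}\partial_j$, and let $P_S$ be the marginal of $P$ on $\mathbb R^S$. The image of $P$ under $\xi\mapsto-\xi$ is $\check P$, so that $F_P=F*\check P$. Derivatives are distributional, and $\delta$ is the unit mass at the origin. The Wasserstein distance $W_1(P,Q)$ is the supremum of $\int\phi\,d(P-Q)$ over 1-Lipschitz functions $\phi$. The constants $c,C>0$ may change from line to line.

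Call a set *acute* if there are a vector $a$ and a constant $C$ such that $\|v\|\le C+a^Tv$ for all its points $v$. This property is preserved by closure, by reflection and by adding a bounded set. We use two assumptions.

**(A1)** The function $g:\mathbb R^s_+\to\mathbb R$ is Lipschitz, and $h:\mathbb R^s_+\to\mathbb R^s$ is a continuous uniform P-function: for some $\alpha>0$,
$$\max_j\,(z_j-z_j')(h_j(z)-h_j(z'))\ge\alpha\|z-z'\|^2,\qquad z,z'\ge0.$$

**(A2)** For each nonempty $S$, the set $\{h_S(z):z\ge0,\ z_j=0\text{ for }j\notin S\}$ is acute in $\mathbb R^S$.

Strongly monotone maps, as used in [2], are uniform P-functions. The map $h(z)=Mz$ is one exactly when $M$ is a P-matrix, that is, when all its principal minors are positive [13]. In that case the cone condition (A2) holds, with $a$ a large multiple of $M_{SS}^{-T}\mathbf 1$. It also holds, with $a=\mathbf 1$, whenever $h$ is bounded below on $\mathbb R^s_+$.

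**Lemma 3.1.** *Under* (A1), *$Z(q)$ exists, is unique, and satisfies $\|Z(q)-Z(q')\|\le\|q-q'\|/\alpha$.*

**Proof.** For existence and uniqueness, see [13, Section 3.5]. With $z=Z(q)$ and $z'=Z(q')$, complementarity gives
$$(z_j-z_j')(h_j(z)-h_j(z'))\le-(z_j-z'_j)(q_j-q_j')$$
for every $j$. Now apply (A1). □

The next lemma combines two classical facts. See [14] for the underlying principle on spectral gaps.

**Lemma 3.2.** *Let $v\not\equiv0$ be a bounded continuous function on $\mathbb R^r$ with acute support. If $\sigma$ is a finite signed measure and $v*\sigma=0$, then $\sigma=0$.*

**Proof.** Suppose that $\sigma\neq0$. If $k\in L^1$ and $v*k=0$, then the distribution $\hat v$ is supported in the zero set of $\hat k$ [15, Theorem 9.3]. Taking for $k$ the convolution of $\sigma$ with a Gaussian, we see that $\hat v$ vanishes on a ball.

Let $\|q\|\le C+a^Tq$ on the support of $v$. We may assume $\|a\|\ge1$: this is automatic for an unbounded support, and any $a$ serves for a bounded one. Consider the open convex cone
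$$\Gamma=\{t(a+u):t>0,\ \|u\|<1/2\}.$$
On the support of $v$ we have $t(a+u)^Tq\ge t(\|q\|/2-C)$. Hence $\Phi(\zeta)=\int v(q)e^{i\zeta^Tq}dq$ is holomorphic on $\mathbb R^r+i\Gamma$ and is $O(\|\operatorname{Im}\zeta\|^{-r})$ as $\operatorname{Im}\zeta\to0$. Its distributional boundary value is the reflection of $\hat v$.

A holomorphic function on such a tube, with such a bound, is zero if its boundary value vanishes on a ball [16, Theorem 3.1.15]. Thus $v=0$, a contradiction. □

The *digraph of $M$* has an arc $j\to k$ when $j\ne k$ and $M_{jk}\ne0$. Let $R(i)$ be the set of vertices reachable from $i$, including $i$. An *$i$-tree* is a spanning tree whose arcs all point away from the root $i$.

**Lemma 3.3** (Tutte [17]). *Given weights $w_{jk}$, let $L_{jk}=-w_{jk}$ for $j\ne k$ and $L_{kk}=\sum_{j\ne k}w_{jk}$. The minor of $L$ obtained by deleting row and column $i$ equals $\sum_\tau\prod_{(j\to k)\in\tau}w_{jk}$, where $\tau$ runs over the $i$-trees.*

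For a real homogeneous polynomial $p\ne0$, put
$$\tilde p(\theta)=\Big(\sum_\gamma|p^{(\gamma)}(\theta)|^2\Big)^{1/2},$$
where the sum includes $p$ and all its partial derivatives. This function is bounded below by a positive constant. By homogeneity, $|p^{(\gamma)}(i\theta)|=|p^{(\gamma)}(\theta)|$.

**Lemma 3.4** ([16, Theorem 10.2.1]). *There is a distribution $Y$ with $p(\partial)Y=\delta$ such that $|\widehat{\psi Y}|\le C_\psi/\tilde p$ for every $\psi\in C_c^\infty$.*

## 4. Identification of the distribution

### 4.1. Reduction to marginals

**Definition 4.1.** A nonempty set $S\subseteq[s]$ is *visible* if $\partial_SF\ne0$.

Nonempty subsets of visible sets are visible.

**Theorem 4.1.** *Suppose that* (A1) *and* (A2) *hold, and let $P,Q$ have finite first moments. The following are equivalent:*

(i) *$F_P=F_Q$ on $\mathbb R^s$;*

(ii) *$F_P-F_Q$ is constant on $\mathbb R^s$;*

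(iii) *$P_S=Q_S$ for every visible set $S$.*

**Proof.** For $J\subseteq[s]$, let $Z^J(q)$ be the solution of
$$z_j=0\quad(j\notin J),\qquad 0\le z_j\perp h_j(z)+q_j\ge0\quad(j\in J),$$
and put $F^J=g\circ Z^J$. Lemma 3.1 applies to this subproblem, so $F^J$ is a Lipschitz function of $q_J$. Define
$$\Delta_S=\sum_{J\subseteq S}(-1)^{|S\setminus J|}F^J.$$
Möbius inversion gives $F=\sum_S\Delta_S$. This is an anchored decomposition in the sense of [18], with the anchor at $+\infty$.

Fix $q$. For all large $t$, the vector $Z^J(q)$ solves the full problem with right-hand side $q+t\mathbf 1_{J^c}$. Hence, for all large $t$,
$$\Delta_S(q)=\sum_{J\subseteq S}(-1)^{|S\setminus J|}F(q+t\mathbf 1_{S^c}+t\mathbf 1_{S\setminus J}).$$
This is a mixed difference of $F$ in all the directions of $S$, so it vanishes if $\partial_SF=0$. Therefore

$$F=g(0)+\sum_{S\text{ visible}}\Delta_S.\tag{4.1}$$

Since $\Delta_S$ depends only on $q_S$, (iii) implies (i). Clearly (i) implies (ii).

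Assume (ii). It suffices to prove (iii) for a maximal visible set $S$. Every term of (4.1) other than $\Delta_S$ omits a variable of $S$, and so does every term of $\Delta_S$ other than $F^S$. Thus
$$\partial_SF=u\otimes1,$$
where $u=\partial_SF^S$ is a nonzero distribution on $\mathbb R^S$ and $1$ is the constant function of the other variables.

We next locate the support of $u$. Suppose that $h_j(Z^S(q))+q_j>0$ for some $j\in S$. This inequality persists near $q$, and a small change of $q_j$ then leaves the solution unchanged. So $F^S$ is locally independent of $q_j$, and $u=0$ near $q_S$. Every point of the support of $u$ therefore satisfies $q_S=-h_S(Z^S(q))$. By (A2), this support is acute.

Choose $\eta\in C_c^\infty(\mathbb R^S)$ with $v:=u*\eta\not\equiv0$. The function $v$ is continuous and has acute support. It is bounded because $F^S$ is Lipschitz and $S\neq\emptyset$. Applying $\partial_S$ to (ii) and convolving with $\eta$ gives $v*(\check P_S-\check Q_S)=0$. Lemma 3.2 yields $P_S=Q_S$. □

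No other marginal is determined in general. If a nonempty set $S$ is not visible, take the uniform laws on the even and on the odd vertices of $\{0,1\}^S\times\{0\}$. They differ on $S$ and agree on every visible set.

Statement (ii) allows the here-and-now function to contain an additional term depending only on $\xi$, as in the examples of [2].

### 4.2. Visible sets and spanning trees

For an $s\times s$ matrix $M$, define

$$\Lambda(\theta)=\prod_{j=1}^s\theta_j\,(M^T\theta)_j,\qquad T_i(\theta)=\sum_{i\text{-trees }\tau}\ \prod_{(j\to k)\in\tau}\theta_jM_{jk}.\tag{4.2}$$

These polynomials are homogeneous of degrees $2s$ and $s-1$. For $s=1$ we have $T_1=1$.

**Theorem 4.2.** *Let $h(z)=Mz$ with a P-matrix $M$. Then, for every $i$,*

$$\Lambda(\partial)Z_i=T_i(\partial)\delta.\tag{4.3}$$

**Proof.** We sum the contributions of simplicial cones, as is familiar from Brion's formula [19]. Let $m_j$ be the $j$th column of $M$, let $e_j$ be the $j$th unit vector, and put $\beta=M^T\theta$. Then $\beta_j(\partial)$ is differentiation along $m_j$.

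For $J\subseteq[s]$, parametrize the complementary cone by
$$q(t)=-\sum_{j\in J}t_jm_j+\sum_{j\notin J}t_je_j,\qquad t\ge0.$$
The absolute Jacobian is $\det M_{JJ}$. On this cone, $Z_j=t_j$ for $j\in J$ and $Z_j=0$ otherwise. By Lemma 3.1, the cones cover $\mathbb R^s$ and have disjoint interiors. Thus, for $\varphi\in C_c^\infty$,
$$\int Z_i\,\Lambda(\partial)\varphi\,dq=\sum_{J\ni i}\det M_{JJ}\int_{\mathbb R^s_+}t_i\,(\Lambda(\partial)\varphi)(q(t))\,dt.$$

We have $\partial_j=\partial/\partial t_j$ for $j\notin J$, and $\beta_j(\partial)=-\partial/\partial t_j$ for $j\in J$. Integrate out each $t_j$ with $j\ne i$, and integrate by parts once in $t_i$. The right-hand side becomes

$$\int_0^\infty(\Pi(\partial)\varphi)(-tm_i)\,dt,\qquad \Pi(\theta)=\sum_{J\ni i}\det M_{JJ}\prod_{j\in J}\theta_j\prod_{j\notin J}(-\beta_j).\tag{4.4}$$

Let $L=\operatorname{diag}(\beta)-\operatorname{diag}(\theta)M$. Its columns sum to zero, and it is the matrix of Lemma 3.3 for the weights $w_{jk}=\theta_jM_{jk}$.

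If the sum defining $\Pi$ is extended to all $J$, it equals $\det(-L)=0$. By Lemma 3.3, the terms with $i\notin J$ add up to $-\beta_i(-1)^{s-1}T_i$. Hence
$$\Pi=(-1)^{s-1}\beta_iT_i.$$
The integral in (4.4) therefore equals $(-1)^{s-1}(T_i(\partial)\varphi)(0)$. Since $\Lambda$ has even degree, this is (4.3). □

The entries of $M$ may have either sign, so different trees can cancel. The next lemma shows that they never cancel completely.

**Lemma 4.1.** *The polynomials $T_i$ with $R(i)=[s]$ are linearly independent.*

**Proof.** Run a breadth-first search from $i$, and list the vertices as $v_1=i,v_2,\dots,v_s$ in order of discovery. The children of $v_k$ are all its out-neighbours except $v_1$ and the children of $v_1,\dots,v_{k-1}$. Call the resulting $i$-tree $\tau$.

In the monomial of a tree, the exponent of $\theta_j$ is the number of children of $j$. Let $\tau'$ be a tree, with any root, that has the same monomial as $\tau$. We show by induction on $k$ that $v_k$ has the same children in both trees.

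Suppose that this holds for $v_1,\dots,v_{k-1}$. Then $v_k$ is $v_1$ or a descendant of $v_1$ in $\tau'$, so $v_1$ is not its child. The children of $v_1,\dots,v_{k-1}$ already have parents. Hence the children of $v_k$ in $\tau'$ are among its children in $\tau$, and the two sets have the same size.

Thus $\tau'=\tau$. The monomial of $\tau$ has a nonzero coefficient in $T_i$ and occurs in no other $T_l$. □

Now let $b\ne0$, and let $R$ be maximal under inclusion in $\{R(i):b_i\neq0\}$. Denote by $\Lambda_R$ and $T_i^R$ the polynomials (4.2) of the submatrix $M_{RR}$, and put
$$T_R=\sum_{i:\,R(i)=R}b_iT_i^R.$$

**Corollary 4.1.** *If $h(z)=Mz$ with a P-matrix $M$ and $g(z)=b^Tz$, then $T_R\ne0$ and*

$$\Lambda_R(\partial)F=(T_R(\partial)\delta)\otimes1\quad\text{on }\mathbb R^R\times\mathbb R^{R^c}.\tag{4.5}$$

**Proof.** No arc leaves $R(i)$. So $Z_{R(i)}$ solves the subproblem indexed by $R(i)$ and depends only on $q_{R(i)}$.

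If $b_i\neq0$ and $R(i)\ne R$, maximality gives some $j\in R\setminus R(i)$, and the factor $\partial_j$ of $\Lambda_R(\partial)$ annihilates $Z_i$. For the remaining terms, apply Theorem 4.2 and Lemma 4.1 to $M_{RR}$. □

**Theorem 4.3.** *Suppose that* (A1) *holds, and that*

(a) *$h$ is differentiable at $0$ with Jacobian $M$, and $h_i$ depends on $z_j$ only if $M_{ij}\ne0$;*

(b) *$g(z)=\sum_{i\in B}g_i(z_i)$, where $b_i:=g_i'(0)\neq0$ for each $i\in B$.*

*Then the visible sets are exactly the nonempty subsets of the sets $R(i)$, $i\in B$. If* (A2) *also holds, then for laws with finite first moments,*
$$F_P=F_Q\ \text{ on }\mathbb R^s\iff P_{R(i)}=Q_{R(i)}\ \text{ for all }i\in B.$$
*All these assumptions hold when $h(z)=Mz$ with a P-matrix $M$ and $g(z)=b^Tz$.*

**Proof.** By (a) and uniqueness, $Z_i$ depends only on $q_{R(i)}$. So every visible set lies in some $R(i)$ with $i\in B$.

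For the converse, apply (A1) to $z=tv_+$ and $z'=tv_-$, where $v_\pm$ are the positive and negative parts of $v$, and let $t\downarrow0$. This shows that $M$ is a P-matrix. Let $Z^{\rm lin}$ be the solution map for $z\mapsto Mz$, and set
$$z^t(q)=t^{-1}Z(tq-h(0)).$$

Since $Z(-h(0))=0$, Lemma 3.1 gives $\|z^t(q)\|\le\|q\|/\alpha$. Moreover, $z^t(q)=Z^{\rm lin}(q+\rho_t)$, where
$$\rho_t=t^{-1}\big(h(tz^t)-h(0)\big)-Mz^t\to0$$
locally uniformly in $q$. With $b_i=0$ for $i\notin B$, it follows that
$$t^{-1}\big(F(tq-h(0))-g(0)\big)\to b^TZ^{\rm lin}(q)$$
locally uniformly.

Let $R$ be maximal among the sets $R(i)$, $i\in B$. If $\partial_RF=0$, then $\partial_R(b^TZ^{\rm lin})=0$. This contradicts Corollary 4.1, because $\partial_R$ is a factor of $\Lambda_R(\partial)$. Hence $R$ is visible. The equivalence now follows from Theorem 4.1. □

In the affine case, two consequences follow. If $M$ is irreducible, every nonzero linear combination of the expected wait-and-see decisions determines $P$. At the other extreme, dependence among the components of $\xi$ can be ignored for every law exactly when $M_{ij}=0$ for all $i\in B$ and $j\ne i$.

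## 5. Stability analysis

Throughout this section, $h(z)=Mz$ with a P-matrix $M$, and $g(z)=b^Tz$ with $b\ne0$. Fix a maximal visible set $R$, put $r=|R|$, and abbreviate $\Lambda_R,T_R$ to $\Lambda,T$.

The function
$$\mu(t)=\max_{\|\theta\|=t}\tilde\Lambda(\theta)/\tilde T(\theta)$$
is positive and semialgebraic. Such a function is asymptotic to a constant multiple of a rational power of $t$ [16, Appendix A]. Define $\kappa$ by

$$\mu(t)\sim Ct^\kappa\qquad(t\to\infty).\tag{5.1}$$

For $\|\theta\|=t\ge1$, we have $c\le\tilde T\le Ct^{r-1}$ and $\tilde\Lambda\le Ct^{2r}$. On any ray where $\Lambda\ne0$, we also have $\tilde\Lambda\ge ct^{2r}$. Therefore

$$r+1\le\kappa\le2r.\tag{5.2}$$

Let $U$ be an open set containing $[-1,0]^s$, possibly all of $\mathbb R^s$. Define
$$\omega(\varepsilon)=\sup\Big\{W_1(P_R,Q_R):\ P,Q\text{ are laws on }[0,1]^s,\ \sup_U|F_P-F_Q|\le\varepsilon\Big\}.$$

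**Theorem 5.1.** *In this affine setting, there are $c,C>0$, depending only on $M$, $b$ and $U$, such that*
$$c\,\varepsilon^{1/\kappa}\le\omega(\varepsilon)\le C\,\varepsilon^{1/\kappa},\qquad0<\varepsilon\le1.$$
*In particular, for laws on $[0,1]^s$, the values of $F_P$ on $U$ determine $P_R$.*

### 5.1. Proof of the upper bound

Let $P,Q$ be as in the definition of $\omega(\varepsilon)$, and put $\sigma=\check P_R-\check Q_R$. Choose an open interval $V\supset[-1,0]$ with $V^s\subseteq U$.

Average $F_P-F_Q$ over the variables outside $R$, against a smooth probability density compactly supported in $V^{s-r}$. By (4.5), the resulting function $d$ on $\mathbb R^r$ satisfies
$$|d|\le\varepsilon\ \text{ on }V^r,\qquad\Lambda(\partial)d=T(\partial)\sigma=:\nu.$$

Take $\chi\in C_c^\infty(V^r)$ equal to one near $[-1,0]^r$, which contains the supports of $\sigma$ and $\nu$. Leibniz' rule gives
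$$\nu=\chi\,\Lambda(\partial)d=\sum_\gamma\frac{(-1)^{|\gamma|}}{\gamma!}\Lambda^{(\gamma)}(\partial)\big(d\,\partial^\gamma\chi\big).$$
Each function $d\,\partial^\gamma\chi$ has $L^2$ norm at most $C\varepsilon$. By Plancherel's theorem,

$$\|\hat\nu/\tilde\Lambda\|_{L^2}\le C\varepsilon.\tag{5.3}$$

Let $Y$ be the fundamental solution of $T(\partial)$ from Lemma 3.4. Since $\sigma$ has compact support, $\sigma=Y*\nu$. Choose $\psi\in C_c^\infty$ equal to one near $\operatorname{supp}\chi+[0,1]^r$. Then
$$\sigma=\chi\sigma=\chi\cdot\big((\psi Y)*\nu\big).$$

By Lemma 3.4 and (5.1),
$$(1+\|\theta\|)^{-\kappa}\,|\widehat{\psi Y}(\theta)|\le C/\tilde\Lambda(\theta).$$
Multiplication by $\chi$ is bounded on the Sobolev space $H^{-\kappa}$. Hence (5.3) gives

$$\|\sigma\|_{H^{-\kappa}}\le C\varepsilon.\tag{5.4}$$

Finally, let $\phi$ be 1-Lipschitz. Since $\sigma$ has total mass zero, we may assume $\phi(0)=0$. Then the Lipschitz constant and the $H^1$ norm of $\chi\phi$ are at most $C$. Its mollification $\phi_\lambda$ at a scale $\lambda\le1$ satisfies
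$$\|\chi\phi-\phi_\lambda\|_\infty\le C\lambda,\qquad\|\phi_\lambda\|_{H^\kappa}\le C\lambda^{1-\kappa}.$$
The total variation of $\sigma$ is at most two, so (5.4) yields
$$\Big|\int\phi\,d\sigma\Big|\le C\lambda+C\lambda^{1-\kappa}\varepsilon.$$
Taking $\lambda=\varepsilon^{1/\kappa}$ proves the upper bound.

### 5.2. Proof of the lower bound

For large $t$, choose $\theta$ with $\|\theta\|=t$ attaining $\mu(t)$. Fix a nonzero $\chi_0\in C_c^\infty((-1,0)^r)$ and set
$$\varphi(v)=\chi_0(v)e^{i\theta^Tv}/\tilde\Lambda(\theta).$$
Leibniz' rule gives $\Lambda(\partial)\varphi=e^{i\theta^Tv}A_\theta$, where
$$A_\theta=\sum_{|\gamma|\le2r}\frac{\Lambda^{(\gamma)}(i\theta)}{\tilde\Lambda(\theta)}\,\frac{\partial^\gamma\chi_0}{\gamma!}.$$

The coefficients $\Lambda^{(\gamma)}(i\theta)/\tilde\Lambda(\theta)$ form a unit vector. The functions $\partial^\gamma\chi_0$ are linearly independent, as their Fourier transforms show. By compactness of the unit sphere,
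$$\|A_\theta\|_{C^1}\le C,\qquad\|A_\theta\|_{L^2}\ge c$$
uniformly in $\theta$. Applying Leibniz' rule to $T$ in the same way gives

$$\|T(\partial)\varphi\|_\infty\le C\,\tilde T(\theta)/\tilde\Lambda(\theta)\le Ct^{-\kappa}.\tag{5.5}$$

The function $\phi=t^{-1}e^{-i\theta^Tv}\overline{A_\theta}$ has Lipschitz constant at most $C$, and $\int\phi\,\Lambda(\partial)\varphi\ge c/t$. We can therefore choose $\varphi_1\in\{\operatorname{Re}\varphi,\operatorname{Im}\varphi\}$ and $\phi_1\in\{\operatorname{Re}\phi,\operatorname{Im}\phi\}$ with

$$\Big|\int\phi_1\,\Lambda(\partial)\varphi_1\Big|\ge c/t.\tag{5.6}$$

Let $Q$ be uniform on $[0,1]^s$, and let $P$ have the density

$$1+c_0\,(\Lambda(\partial)\varphi_1)(-\xi_R)\tag{5.7}$$

on this cube. The perturbation is uniformly bounded and has integral zero. So (5.7) is a probability density for a small $c_0>0$ independent of $t$.

By (4.5),

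$$F_P(q)-F_Q(q)=c_0\,(T(\partial)\varphi_1)(q_R),\qquad q\in\mathbb R^s.\tag{5.8}$$

Together with (5.5) and (5.6), this shows that $\omega(Ct^{-\kappa})\ge c/t$ for all large $t$. Since $\omega$ is nondecreasing, the proof of Theorem 5.1 is complete. □

**Remark 5.1.** The set of observed right-hand sides cannot omit a ball of $(-1,0)^s$ when $R=[s]$. Indeed, take any nonzero real $\varphi_1\in C_c^\infty$ supported in that ball. For small $c_0$, (5.7) defines a law $P\ne Q$, and (5.8) shows that $F_P=F_Q$ outside the ball.

## 6. Examples

**Example 6.1** (The least stable case). For the market (2.1) with $s\ge2$, we have $M=I+\mathbf 1\mathbf 1^T$ and $b=\mathbf 1$. Put $\Sigma=\theta_1+\dots+\theta_s$. The matrix $L$ in the proof of Theorem 4.2 is $\Sigma I-\theta\mathbf 1^T$, so $T_i=\theta_i\Sigma^{s-2}$ and $T=\Sigma^{s-1}$. With $D=\partial_1+\dots+\partial_s$, we obtain
$$\prod_{j=1}^s\partial_j(\partial_j+D)\,F_P=D^{s-1}\check P.$$
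Thus the law of the costs is recovered by differentiating the expected total Sunday order and then integrating $s-1$ times along $\mathbf 1$.

Choose $\theta$ with zero sum and no zero entry. Then $\Lambda(\theta)\ne0$, while $\tilde T(t\theta)$ is constant in $t$. Hence $\kappa=2s$, the upper end of (5.2).

**Example 6.2** (The most stable case). Let $M$ be a P-matrix with $M_{j,j+1}\ne0$ for $j<s$ and $M_{jk}=0$ for $k>j+1$, and let $g(z)=z_1$. This includes all irreducible tridiagonal P-matrices.

The only arc leaving $\{1,\dots,j\}$ is $j\to j+1$, so there is exactly one 1-tree. Thus $T$ is a multiple of $\theta_1\cdots\theta_{s-1}$ and divides $\Lambda$. Leibniz' rule gives $\tilde\Lambda\le C(1+\|\theta\|)^{s+1}\tilde T$. Hence $\kappa=s+1$, the lower end of (5.2).

If $M_{jj}=1$, $M_{j,j+1}=-1$ and all other entries vanish, then
$$Z_1(q)=\max\{0,\,-q_1,\,-q_1-q_2,\,\dots,\,-q_1-\dots-q_s\}.$$
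After a linear change of variables, $F_P$ is the expected maximum utility of [9,10].

**Example 6.3** (The role of the cone condition). Let $s=2$, $g(z)=\min\{z_1,z_2\}$, and
$$h_1(z)=2g(z)+z_1-z_2,\qquad h_2(z)=2g(z)-z_1+z_2.$$
Write $u=z_1+z_2$ and $v=z_1-z_2$, so that $2g=u-|v|$. Then
$$(z-z')^T(h(z)-h(z'))=(u-u')^2-(u-u')(|v|-|v'|)+(v-v')^2\ge\|z-z'\|^2.$$
So $h$ is strongly monotone and (A1) holds. However, $h(\mathbb R^2_+)$ is the half-plane $h_1+h_2\ge0$, and (A2) fails.

If $q_1+q_2\le0$, the equation $h(z)=-q$ has a nonnegative solution. Otherwise the two components of $Z(q)$ cannot both be positive. Hence
$$F(q)=\tfrac14\max\{0,-q_1-q_2\}.$$
The set $\{1,2\}$ is visible, yet $F_P$ depends only on the law of $\xi_1+\xi_2$. Theorem 4.1 is therefore false without (A2).

## 7. Conclusions

Under (A1) and (A2), the mean response in a hybrid constraint with additive noise retains certain marginals completely and retains nothing else. For affine constraints, these marginals can be read from the digraph of the matrix, and the spanning-tree identity gives the exact modulus of recovery for laws on a cube. Examples 6.1 and 6.2 both determine the full law, but with different exponents.

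Stability theory [6] bounds problem-dependent distances such as $\sup|F_P-F_Q|$ from above by Wasserstein-type distances. Theorem 5.1 supplies the sharp reverse inequality for affine hybrid constraints.

Our results do not cover random matrices or second stages that lack the P-property, such as the linear program in the picnic model of [2]. The stability of recovery for nonlinear constraints also remains open.
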